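# Second Order Convergence and Sharp Parameter Thresholds for the Fan–Yuan Trust Region Algorithm with Accurate Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust region algorithm of Fan and Yuan uses the radius $\mu_k\|g_k\|$, and multiplies $\mu_k$ by $c_6>1$ after a long step whose reduction ratio is at least $c_2$. It is known to be superlinear when the iterates converge to a point with positive definite Hessian. In this paper we study the unchanged algorithm without assuming convergence or positive definiteness. We consider infinite runs on twice continuously differentiable functions, with exact subproblem solutions, a positive acceptance threshold and asymptotically exact model Hessians. We show that every accumulation point satisfies the second order necessary conditions. Suppose further that the iterates are bounded and that a local error bound holds at their accumulation points. Then convergence of the radius to zero, and of the iterates to a single local minimizer, is guaranteed if and only if $c_6^2(1-c_2)<1$. With exact and locally Lipschitz Hessians, superlinear convergence is guaranteed if and only if $c_6^4(1-c_2)<1$, and the Q-order is then at least two. The sharp threshold is also found for Hessian errors of order $\|g_k\|^\nu$ along the steps.

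**Keywords:** trust region algorithm, unconstrained optimization, local error bound, nonisolated minimizers, superlinear convergence.

## 1 Introduction

We consider the unconstrained optimization problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is twice continuously differentiable. Write $g=\nabla f$, $g_k=g(x_k)$ and $f_k=f(x_k)$, and let $\|\cdot\|$ be the 2-norm. Given an iterate $x_k$, a symmetric matrix $B_k$ and a radius $\Delta_k$, a trust region algorithm obtains its trial step $d_k$ from

$$\min_{d\in R^n}\ \phi_k(d):=g_k^Td+\tfrac12 d^TB_kd\qquad s.t.\quad \|d\|\le\Delta_k. \tag{1.2}$$

The step is judged by the quantities

$$Pred_k=-\phi_k(d_k),\qquad Ared_k=f(x_k)-f(x_k+d_k),\qquad r_k=\frac{Ared_k}{Pred_k}.$$

Fan and Yuan [5] proposed the radius

$$\Delta_k=\mu_k\|g_k\|, \tag{1.3}$$

where, with constants $0<c_2<1$ and $0<c_5<1<c_6$,

$$\mu_{k+1}=\begin{cases}c_5\mu_k&\text{if } r_k<c_2,\\ c_6\mu_k&\text{if } r_k\ge c_2\text{ and }\|d_k\|>\frac12\Delta_k,\\ \mu_k&\text{otherwise.}\end{cases} \tag{1.4}$$

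Besides first order global convergence, they proved the following result [5, Theorem 4.1]. If (1.2) is solved exactly, $x_k\to x^*$, $\nabla^2f(x^*)$ is positive definite, and the Dennis–Moré condition [3]

$$\|(B_k-\nabla^2f(x^*))d_k\|=o(\|d_k\|) \tag{1.5}$$

holds, then the convergence is Q-superlinear. Their proof shows that $\{\mu_k\}$ is bounded, which is why the radius tends to zero.

Positive definiteness fails whenever the minimizer is not isolated. In that case $\mu_k$ can grow geometrically, and it is not even clear that $\Delta_k\to0$. The closest analysis we know is that of Rieussec and Bastin [11], whose local theory also assumes positive definiteness. They prove $\Delta_k\to0$ when $\mu_k$ is capped and $B_k$ is bounded, and they show that too small a cap keeps the constraint active. They point out that their global results on the radius do not cover the uncapped rule, for which they give a counterexample with unbounded iterates. To obtain second order convergence, both [11] and Curtis, Lubberts and Robinson [2] put the least eigenvalue of the Hessian model into the radius.

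We keep (1.3) and (1.4) as they are. We assume that (1.2) is solved exactly, that the acceptance threshold is positive, that the run is infinite, and that

$$\|B_k-\nabla^2f(x_k)\|\to0. \tag{1.6}$$

Our results are the following.

1. For all parameter values, every accumulation point is stationary and has a positive semidefinite Hessian.

2. Suppose also that $\{x_k\}$ is bounded and that a local error bound holds at its accumulation points. If $c_6^2(1-c_2)<1$, then $\sum\Delta_k<\infty$ and $\{x_k\}$ converges to a local minimizer.

3. Suppose in addition that $\nabla^2f$ is locally Lipschitz and that, for some $\nu\in(0,1]$,
$$\|(B_k-\nabla^2f(x_k))d_k\|=O(\|g_k\|^\nu\|d_k\|). \tag{1.7}$$
Then the convergence is Q-superlinear, with Q-order at least $1+\nu$, provided that
$$c_6^{2p}(1-c_2)<1,\qquad\text{where } p=\max\{2,1/\nu\}. \tag{1.8}$$

4. Both parameter conditions are necessary. Whenever one of them fails, even by equality, there is a counterexample to the corresponding conclusion.

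Condition (1.6) asks more of the model than (1.5), so at a nonsingular minimizer the theorem of [5] allows more general matrices than ours. Some strengthening is unavoidable. We show that at a singular minimizer neither (1.5) nor (1.6) alone implies superlinear convergence, whatever the parameters.

The next section discusses the local error bound and explains where the thresholds come from. In Section 3 we state the algorithm and prove its second order global convergence. Section 4 establishes the convergence of the radius and the rate. Finally, Section 5 gives the counterexamples.

## 2 The local error bound and trust region

Let $X^*=\{x\mid g(x)=0\}$. We say that the *local error bound* holds at $\bar x\in X^*$ if there is $\kappa>0$ such that

$$\operatorname{dist}(x,X^*)\le\kappa\|g(x)\|\quad\text{for all $x$ near $\bar x$}. \tag{2.1}$$

This is true when $\nabla^2f(\bar x)$ is nonsingular, but it also permits a continuum of minimizers.

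Yamashita and Fukushima [12] used a condition of this kind to prove quadratic convergence of the Levenberg–Marquardt method, and Fan [4] used it for a trust region method for nonlinear equations. The models in these papers are convex. We borrow their device of comparing the trial step with the step to a nearest solution. For problem (1.1), Yue, Zhou and So [13] proved quadratic convergence of cubic regularization under an error bound.

Trust region methods for (1.1) are more delicate. Near a curved set of minimizers the Hessian can have small negative eigenvalues, which push the solution of (1.2) to the boundary. Rebjock and Boumal [9] showed that the traditional algorithm with exact steps may then fail to be captured by a minimizer. In [10] they proved superlinear convergence when the steps are computed by truncated conjugate gradients instead.

We need one geometric fact. It is a variant of the relation between the error bound and the Morse–Bott property established in [9], and we include a proof.

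**Lemma 2.1.** *Let $\bar x\in X^*$ satisfy (2.1), and let $H=\nabla^2f(\bar x)$ be positive semidefinite. Then $f\ge f(\bar x)$ on an open neighbourhood of $\bar x$, with equality at every stationary point in that neighbourhood.*

**Proof.** Let $P$ be the orthogonal projector onto the range of $H$. Write $x=\bar x+y+z$ with $Py=0$ and $Pz=z$. For $y$ and $z$ in suitable small open balls, $f$ is strictly convex in $z$. By the implicit function theorem it has a unique minimizer $z(y)$, characterized by $Pg=0$, where $z(\cdot)$ is continuously differentiable and $z(0)=0$.

Let $x=\bar x+y+z(y)$, and let $x'$ be a nearest point of $X^*$. Since $Pg(x)=0$ and $(I-P)H=0$,

$$g(x)=(I-P)\int_0^1\big[\nabla^2f(x'+t(x-x'))-H\big](x-x')\,dt.$$

For small $y$ this gives $\|g(x)\|\le\|x-x'\|/(2\kappa)\le\|g(x)\|/2$, so $g(x)=0$. Hence $f(\bar x+y+z(y))$ is constant for small $y$. The lemma follows, because $z(y)$ minimizes $f$ for fixed $y$ and every nearby stationary point has $z=z(y)$. □

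Informally, the thresholds arise as follows. Once the trust region contains a minimizer, the model predicts that almost the whole gap $f_k-f^*$ can be removed. A step with $r_k\ge c_2$ therefore multiplies $\sqrt{f_k-f^*}$, which is comparable to $\|g_k\|$, by at most about $\sqrt{1-c_2}$. The same step multiplies $\mu_k$ by at most $c_6$.

The radius tends to zero when $\mu_k\|g_k\|$ does. A step along a curved set of minimizers creates a gradient of size $\Delta_k^2$, so a superlinear rate calls for $\mu_k^2\|g_k\|\to0$. These two requirements lead to the powers $c_6^2$ and $c_6^4$.

## 3 The algorithm and global convergence

We first state the algorithm of [5] in the form studied here, and then show that all its accumulation points are second order stationary.

**Algorithm 3.1.** *(Fan and Yuan [5])*

Step 1. Choose $x_1\in R^n$, $\mu_1>0$, $0<c_0<c_2<1$ and $0<c_5<1<c_6$. Set $k:=1$.

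Step 2. If $g_k=0$, stop. Otherwise choose a symmetric $B_k$, define $\Delta_k$ by (1.3), and let $d_k$ be any global solution of (1.2).

Step 3. Set $x_{k+1}=x_k+d_k$ if $r_k>c_0$, and $x_{k+1}=x_k$ otherwise.

Step 4. Define $\mu_{k+1}$ by (1.4), set $k:=k+1$, and return to Step 2.

We call iteration $k$ *accepted* if $r_k>c_0$, and *successful* if $r_k\ge c_2$. The next two lemmas are classical.

**Lemma 3.1.** *(Gay [6], Moré and Sorensen [7]) A vector $d_k$ with $\|d_k\|\le\Delta_k$ solves (1.2) if and only if, for some $\lambda_k\ge0$,*

$$(B_k+\lambda_kI)d_k=-g_k,\qquad \lambda_k(\Delta_k-\|d_k\|)=0,\qquad B_k+\lambda_kI\succeq0. \tag{3.1}$$

It follows from (3.1) that

$$Pred_k=-\tfrac12g_k^Td_k+\tfrac12\lambda_k\Delta_k^2\ \ge\ \tfrac12\lambda_k\Delta_k^2. \tag{3.2}$$

**Lemma 3.2.** *(Powell [8]) Every solution of (1.2) satisfies*

$$Pred_k\ge\tfrac12\|g_k\|\min\{\Delta_k,\ \|g_k\|/\|B_k\|\}. \tag{3.3}$$

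For traditional radius rules, results like the next one can be found in [7] and [1, Section 6.6]. The additional difficulty here is that the radius (1.3) can collapse near a saddle point even after a successful step.

**Theorem 3.1.** *Suppose that Algorithm 3.1 generates an infinite sequence and that (1.6) holds. Then every accumulation point $\bar x$ satisfies $g(\bar x)=0$ and $\nabla^2f(\bar x)\succeq0$.*

**Proof.** Since $\{f_k\}$ is monotone, it converges to $f(\bar x)$. Assume that the conclusion fails. If $g(\bar x)\ne0$, put $\beta=1$. Otherwise let $-2\beta<0$ be the least eigenvalue of $\nabla^2f(\bar x)$.

Let $U$ be the closed ball of radius $\delta$ about $\bar x$. If $\delta$ is small enough, then the following hold for all large $k$ with $x_k\in U$:

(a) $\|\nabla^2f(x)-B_k\|\le\frac12(1-c_2)\beta$ whenever $\|x-\bar x\|\le2\delta$;

(b) for any radius in $(0,\delta]$, the multiplier of the subproblem with data $g_k,B_k$ is at least $\beta$.

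Property (a) follows from (1.6). Property (b) holds because, by (3.1), the multiplier is at least $\|g_k\|/\delta-\|B_k\|$ and at least $-\lambda_{\min}(B_k)$. We consider only such indices $k$. The optimal model reduction is nondecreasing in the radius, so (b) and (3.2) give

$$Pred_k\ge\tfrac12\beta\min\{\Delta_k,\delta\}^2. \tag{3.4}$$

Suppose that $\Delta_k\le\delta$. Then $\|d_k\|=\Delta_k$ by (b), and $|Ared_k-Pred_k|\le\frac14(1-c_2)\beta\Delta_k^2$ by (a). Thus the iteration is successful and $\mu_{k+1}=c_6\mu_k$. Moreover, (a) and (3.1) give $\|g_{k+1}+\lambda_kd_k\|\le\frac12\beta\Delta_k$, so $\|g_{k+1}\|\ge\frac12\beta\Delta_k$. We also have $\|g_{k+1}\|\ge\|g_k\|-L\Delta_k$, where $L\ge\beta$ bounds $\|\nabla^2f\|$ on the ball of radius $2\delta$. Therefore

$$\frac{\Delta_{k+1}}{\Delta_k}\ge c_6\max\{1-L\mu_k,\ \tfrac12\beta\mu_k\}\qquad\text{if }\Delta_k\le\delta. \tag{3.5}$$

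Next we show that $\Delta_k\to0$ along the indices with $x_k\in U$. Let $j\ge k$ be the first accepted iteration. It exists, because a rejection multiplies the radius by $c_5$ and every radius not exceeding $\delta$ leads to acceptance. For the same reason, either $j=k$ or $\Delta_j>c_5\delta$. By (3.4),

$$\tfrac12c_0\beta\min\{\Delta_j,\delta\}^2\le f_j-f_{j+1}\to0.$$

Hence $j=k$ for large $k$, and the claim follows.

Put $q=\sqrt{c_6}$. The right-hand side of (3.5) is at least $q$ unless $\mu_k$ lies in $J=[(1-q^{-1})/L,\ 2/\beta]$. There is an integer $N$ such that any geometric sequence with ratio $c_6$ has at most $N$ terms in $J$. Let $C=N+2q/(q-1)$. Choose $k$ so large that $\Delta_j\le\delta/(2C)$ for all $j\ge k$ with $x_j\in U$, and such that $\|x_k-\bar x\|\le\delta/2$.

Assume that $x_k,\dots,x_m\in U$. Each of these iterations multiplies $\mu_j$ by $c_6$. So the indices form at most three consecutive blocks, in which $\mu_j$ lies below, in and above $J$. In the first and third blocks the radii grow at least by the factor $q$ at each step. Thus

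$$\sum_{j=k}^m\Delta_j\le C\max_{k\le j\le m}\Delta_j\le\frac\delta2,$$

and $x_{m+1}\in U$. By induction all later iterates lie in $U$. Then $\mu_j\to\infty$, and (3.5) forces $\Delta_j\to\infty$, which is a contradiction. □

The algorithm can still stop by landing exactly on a saddle point, as noted in [11]. Theorem 3.1 shows that under (1.6) this is the only way in which a point with a negative Hessian eigenvalue can retain the iterates. The standard capture argument (see [7]) now gives the following consequence.

**Corollary 3.1.** *Under the conditions of Theorem 3.1, if $\nabla^2f(x^*)$ is nonsingular at one accumulation point $x^*$, then $x^*$ is a strict local minimizer and $x_k\to x^*$ Q-superlinearly.*

**Proof.** By Theorem 3.1, $x^*$ is stationary and $\nabla^2f(x^*)$ is positive definite. So $f(x)-f(x^*)\ge c\|x-x^*\|^2$ on a ball $U$ about $x^*$, for some $c>0$. By (1.6) and (3.1), $\|d_k\|=O(\|x_k-x^*\|)$ when $k$ is large and $x_k$ is near $x^*$.

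Hence there is a smaller ball $U'$ about $x^*$ such that, for large $k$, $x_k\in U'$ implies $x_{k+1}\in U$. Since $f_{k+1}\to f(x^*)$, it even implies $x_{k+1}\in U'$ for large $k$. Thus the iterates remain in $U'$ and converge to $x^*$, and the theorem of [5] stated in Section 1 applies. □

## 4 Local convergence

We now allow singular Hessians. Instead of bounding $\mu_k$, we compare its growth with the decrease of $f$.

**Assumption 4.1.** *Algorithm 3.1 generates an infinite bounded sequence, (1.6) holds, and the local error bound (2.1) holds at each accumulation point.*

By Theorem 3.1, it is enough that (2.1) holds at the stationary points with positive semidefinite Hessian. The lemmas of this section are all stated under Assumption 4.1.

Let $\Omega$ be the set of accumulation points, and put

$$f^*=\lim f_k,\qquad e_k=f_k-f^*.$$

Let $x_k+s_k$ be a point of $X^*$ nearest to $x_k$. Let $D$ be a closed ball containing all points within distance one of the iterates, and let $L\ge1$ bound all $\|B_k\|$ as well as $\|\nabla^2f\|$ on $D$. The letters $c$ and $C$ denote positive constants independent of $k$, which may change from line to line.

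**Lemma 4.1.** *There is $\kappa>0$ such that, for all large $k$, the point $x_k+s_k$ is a local minimizer with value $f^*$, and*

$$\|s_k\|\le\kappa\|g_k\|,\qquad \frac{\|g_k\|^2}{2L}\le e_k\le\frac{L\kappa^2}{2}\|g_k\|^2. \tag{4.1}$$

*Moreover, every point of $\Omega$ is a local minimizer.*

**Proof.** The set $\Omega$ is compact, and $f=f^*$ on it. By Theorem 3.1, Lemma 2.1 and a finite covering, there is an open set $W\supset\Omega$ on which $f\ge f^*$, all stationary points have value $f^*$, and (2.1) holds with one constant $\kappa$.

We have $\|s_k\|\le\operatorname{dist}(x_k,\Omega)\to0$ and $g_k\to0$. So $x_k$, $x_k+s_k$ and $x_k-g_k/L$ lie in $W\cap D$ for large $k$. The bounds on $e_k$ follow from

$$f^*\le f(x_k-g_k/L)\le f_k-\frac{\|g_k\|^2}{2L}\qquad\text{and}\qquad e_k\le\frac L2\|s_k\|^2.\qquad\square$$

The next lemma uses the usual count of successful iterations, as in [2].

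**Lemma 4.2.** *We have $\inf\mu_k>0$ and $Pred_k\ge c\|g_k\|^2$, and $e_k\to0$ R-linearly.*

**Proof.** If $\|g_k\|\le1$ and $\mu_k\le(1-c_2)/(2L)$, then $\Delta_k\le\min\{1,\|g_k\|/L\}$, and (3.3) gives

$$|r_k-1|\le\frac{L\Delta_k^2}{\frac12\|g_k\|\Delta_k}=2L\mu_k\le1-c_2.$$

Such an iteration does not reduce $\mu_k$. Hence $\inf\mu_k>0$, and (3.3) yields the bound on $Pred_k$.

If $S_k$ of the first $k$ iterations are successful, then $\inf\mu_j\le\mu_1c_6^{S_k}c_5^{k-S_k}$, so $S_k\ge ck-C$. By (4.1), each successful iteration with large index multiplies $e_k$ by at most a fixed number less than one. The other iterations do not increase $e_k$. □

For $m>0$ define

$$\Phi_k(m)=\mu_k^m\sqrt{e_k},\qquad \mathbb K=\{k\mid r_k\ge c_2,\ \mu_k\ge3\kappa\}.$$

By (1.4) and the monotonicity of $\{e_k\}$,

$$\Phi_{k+1}(m)\le\begin{cases}c_5^m\,\Phi_k(m)&\text{if } r_k<c_2,\\ (3\kappa c_6)^m\sqrt{e_k}&\text{if }\mu_k<3\kappa,\\ c_6^m\sqrt{e_{k+1}/e_k}\ \Phi_k(m)&\text{if } k\in\mathbb K.\end{cases} \tag{4.2}$$

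**Lemma 4.3.** *Let $\theta=\limsup_{k\in\mathbb K}e_{k+1}/e_k$, with $\theta=0$ if $\mathbb K$ is finite. Then $\theta\le1-c_2$. If $c_6^{2m}\theta<1$, then $\Phi_k(m)\to0$ R-linearly.*

**Proof.** For large $k\in\mathbb K$, the vector $s_k$ is feasible for (1.2). By (1.6), the uniform continuity of $\nabla^2f$ on $D$, and (4.1),

$$Pred_k\ge-\phi_k(s_k)=f_k-f(x_k+s_k)+o(\|s_k\|^2)=(1+o(1))e_k.$$

Thus $e_{k+1}\le e_k-c_2Pred_k\le(1-c_2+o(1))e_k$, which proves the first assertion.

If $c_6^{2m}\theta<1$, then (4.2) provides $q<1$ such that

$$\Phi_{k+1}(m)\le\max\{q\,\Phi_k(m),\ (3\kappa c_6)^m\sqrt{e_k}\} \tag{4.3}$$

for all large $k$. Since $e_k\to0$ R-linearly, so does $\Phi_k(m)$. □

**Theorem 4.1.** *Let Assumption 4.1 hold. If*

$$c_6^2(1-c_2)<1, \tag{4.4}$$

*then $\Delta_k\to0$ R-linearly, and $\{x_k\}$ converges at least R-linearly to a local minimizer.*

**Proof.** For large $k$, (4.1) gives $\|x_{k+1}-x_k\|\le\Delta_k\le\sqrt{2L}\,\Phi_k(1)$. Apply Lemma 4.3 with $m=1$. The limit is a local minimizer by Lemma 4.1. □

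To obtain a faster rate we must allow the constraint to stay active at every iteration. The next lemma shows that its multiplier is small.

**Lemma 4.4.** *Suppose that $\nabla^2f$ is locally Lipschitz and that (1.7) holds. Let $k$ be large, let $\Delta_k\le1$, and suppose that $\lambda_k=0$ or $\mu_k\ge3\kappa$. Then*

$$\|g(x_k+d_k)\|\le C\omega_k\|g_k\|,\qquad\text{where }\ \omega_k=\mu_k\|g_k\|^\nu+\mu_k^2\|g_k\|. \tag{4.5}$$

**Proof.** Let $M$ be a Lipschitz constant of $\nabla^2f$ on $D$. Put $H_k=\nabla^2f(x_k)$ and $\xi_k=(H_k-B_k)d_k$. Since $x_k+s_k$ is a local minimizer,

$$H_k\succeq-M\|s_k\|I,\qquad \|g_k+H_ks_k\|\le\tfrac12M\|s_k\|^2.$$

If $\lambda_k>0$, then $\|d_k\|=\Delta_k\ge3\|s_k\|$. So $v=d_k-s_k$ satisfies $\|v\|\ge2\|s_k\|$ and $\|v\|\ge\frac23\|d_k\|$. By (3.1),

$$(H_k+\lambda_kI)v=-(g_k+H_ks_k)-\lambda_ks_k+\xi_k.$$

Multiplying by $v^T/\|v\|^2$ and using (1.7), we obtain

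$$\lambda_k-M\|s_k\|\le\tfrac14M\|s_k\|+\tfrac12\lambda_k+C\|g_k\|^\nu.$$

Hence $\lambda_k\le C\|g_k\|^\nu$, and this is also true when $\lambda_k=0$. Since $g_k+H_kd_k=\xi_k-\lambda_kd_k$, it follows that

$$\|g(x_k+d_k)\|\le\|\xi_k\|+\lambda_k\|d_k\|+\tfrac12M\|d_k\|^2\le C(\|g_k\|^\nu\Delta_k+\Delta_k^2),$$

which is (4.5). □

**Theorem 4.2.** *Let Assumption 4.1 and (1.7) hold, let $\nabla^2f$ be locally Lipschitz, and put $p=\max\{2,1/\nu\}$. If*

$$\liminf_{k\to\infty}\mu_k^p\|g_k\|=0, \tag{4.6}$$

*then $\{x_k\}$ converges to a local minimizer $x^*$, $r_k\to1$, $\Delta_{k+1}/\Delta_k\to0$, and*

$$\|x_{k+1}-x^*\|=o(\|x_k-x^*\|^\gamma)\quad\text{for every }\gamma\in[1,1+\nu). \tag{4.7}$$

*If (4.6) fails, then $\|g_k\|\ge c\,c_6^{-pk}$ for all $k$.*

**Proof.** The last assertion follows from $\mu_k\le\mu_1c_6^{k-1}$. Assume (4.6). Since $\inf\mu_k>0$, $p\ge2$ and $p\nu\ge1$, (4.1) shows that

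$$\Delta_k\le C\Phi_k(p),\qquad \omega_k\le C\big(\Phi_k(p)^\nu+\Phi_k(p)\big) \tag{4.8}$$

for large $k$. For large $k\in\mathbb K$ with $\Delta_k\le1$, Lemma 4.4 and (4.1) give

$$\sqrt{e_{k+1}/e_k}\le C\omega_k. \tag{4.9}$$

By (4.2), (4.8) and (4.9), there is $\tau>0$ with the following property. If $k$ is large and $\Phi_k(p)\le\tau$, then (4.3) holds with $m=p$ and $q=\max\{\frac12,c_5^p\}$.

For large $k$ we also have $(3\kappa c_6)^p\sqrt{e_k}\le\tau$. So the inequality $\Phi_k(p)\le\tau$, which holds at arbitrarily large indices by (4.6), persists from some index on. Then (4.3) shows that $\Phi_k(p)\to0$ R-linearly. By (4.8), the radii are summable and $\omega_k\to0$. In particular $\{x_k\}$ converges, and its limit $x^*$ is a local minimizer.

Now (4.9) gives $\theta=0$ in Lemma 4.3. Consequently

$$\mu_k^m\|g_k\|\to0\quad\text{for every } m>0. \tag{4.10}$$

By (1.7), the Lipschitz continuity of the Hessian, and (4.10),

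$$|Ared_k-Pred_k|\le C(\|g_k\|^\nu\Delta_k^2+\Delta_k^3)=C(\mu_k^2\|g_k\|^\nu+\mu_k^3\|g_k\|)\|g_k\|^2=o(\|g_k\|^2).$$

Lemma 4.2 then implies $r_k\to1$.

Thus $\{\mu_k\}$ is eventually nondecreasing. Either it tends to infinity, or it is eventually constant. In the second case $\|d_k\|\le\frac12\Delta_k$ and $\lambda_k=0$ for large $k$. In both cases Lemma 4.4 applies to all large $k$, and gives

$$\|g_{k+1}\|\le C\mu_k^2\|g_k\|^{1+\nu}.$$

By (4.10), $\Delta_{k+1}/\Delta_k\to0$. Therefore, for large $k$,

$$\|x_{k+1}-x^*\|\le\sum_{j>k}\Delta_j\le2\Delta_{k+1}\le C\mu_k^3\|g_k\|^{1+\nu}\le C\mu_k^3\|g_k\|^{1+\nu-\gamma}\,\|x_k-x^*\|^\gamma.$$

One more use of (4.10) proves (4.7). □

Property (4.7) says that the Q-order is at least $1+\nu$. We can now state the main result.

**Theorem 4.3.** *Let Assumption 4.1 and (1.7) hold, and let $\nabla^2f$ be locally Lipschitz. If the parameters satisfy (1.8), then $\{x_k\}$ converges Q-superlinearly to a local minimizer and (4.7) holds. In particular, if $B_k=\nabla^2f(x_k)$ and $c_6^4(1-c_2)<1$, the Q-order is at least two.*

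**Proof.** Lemma 4.3 with $m=p$ and (4.1) give (4.6), so Theorem 4.2 applies. □

Theorem 4.3 does not require a good starting point. If one is available, the condition on the parameters can be dropped.

**Corollary 4.1.** *Let $\nabla^2f$ be locally Lipschitz, let $B_k=\nabla^2f(x_k)$, and let $\bar x$ be a local minimizer satisfying (2.1). Fix any parameters and any $\mu_1$. If $x_1$ is close enough to $\bar x$, then Algorithm 3.1 either stops at a local minimizer or converges to one with Q-order at least two.*

**Proof.** Put $f^*=f(\bar x)$, and let $U$ be a small closed ball about $\bar x$ inside the neighbourhoods of (2.1) and Lemma 2.1. In Lemmas 4.1, 4.2 and 4.4, the index had to be large only to place $x_k$ near $\Omega$. With $\Omega$ replaced by $\{\bar x\}$, their estimates therefore hold from $k=1$ for as long as the iterates stay in $U$, with constants independent of $x_1$. In particular $e_k\le Cq_0^ke_1$ for some $q_0<1$, and the number $\tau$ in the proof of Theorem 4.2, with $p=2$, is independent of $x_1$.

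Take $x_1$ so close to $\bar x$ that $\max\{\mu_1,3\kappa c_6\}^2\sqrt{e_1}\le\tau$. If $x_j\in U$ and $\Phi_j(2)\le\tau$ for all $j\le k$, then $\Delta_j\le\sqrt{2L\tau}\,e_j^{1/4}$. Hence $\|x_{k+1}-x_1\|\le Ce_1^{1/4}$. For $x_1$ close enough to $\bar x$ this gives $x_{k+1}\in U$, and then (4.3) gives $\Phi_{k+1}(2)\le\tau$.

By induction the iterates stay in $U$, where all stationary points are local minimizers. If the run is infinite, then Assumption 4.1 holds, (4.3) implies (4.6), and Theorem 4.2 applies. □

## 5 Counterexamples

In this section we show that (4.4) and (1.8) cannot be relaxed. All the runs constructed satisfy Assumption 4.1. Replacing $f,B_k,\mu_1$ by $\alpha f,\alpha B_k,\mu_1/\alpha$ with $\alpha>0$ does not change the iterates, so the examples can be adapted to any prescribed $\mu_1$.

We say that a run converges *only linearly* if it converges R-linearly and $\|g_k\|\ge cq^k$ for some $c,q>0$. This excludes both Q-superlinear and R-superlinear convergence.

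**Theorem 5.1.** *If $c_6^2(1-c_2)\ge1$, there are a polynomial $f$ on $R^3$ and a run with $B_k=\nabla^2f(x_k)$, satisfying Assumption 4.1, such that $\Delta_k\ge3$ for all $k$ and $\{x_k\}$ has two accumulation points. If the inequality is strict, the example can be chosen with all $B_k$ positive definite, so that the steps are unique.*

**Proof.** Let $\rho=1/c_6$. Choose $\delta\in[0,1)$ with $(1-\rho^2)/(1+\rho\delta/2)\ge c_2$, taking $\delta>0$ in the strict case. For $y\in R$ and $z\in R^2$, define

$$f(y,z)=\tfrac12z^TA(y)z,\qquad A(y)=I+\frac\rho4(y^2-1)E+\frac{2\rho^2+3\rho\delta}{32}(y^2-1)^2I,$$

where $E=\operatorname{diag}(1,-1)$. With $u=\rho(y^2-1)/4$, the eigenvalues of $A(y)$ are at least $1-|u|+u^2\ge\frac34$. So $X^*=\{z=0\}$, and (2.1) holds everywhere with $\kappa=\frac43$.

Consider a point with $y=\pm1$, $0<\|z\|\le1$ and $z^TEz=-\delta\|z\|^2$. There,

$$g=\begin{pmatrix}-\frac14\rho\delta y\|z\|^2\\ z\end{pmatrix},\qquad \nabla^2f=\begin{pmatrix}(\frac14\rho^2+\frac18\rho\delta)\|z\|^2&\frac12\rho y\,z^TE\\ \frac12\rho y\,Ez&I\end{pmatrix}.$$

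The Schur complement of $I$ is $\rho\delta\|z\|^2/8$. Thus the Hessian is positive semidefinite, and it is positive definite if $\delta>0$.

The vector $d=(-2y,\ \rho Ez-z)$ satisfies $(\nabla^2f)d=-g$ and $2\le\|d\|\le\sqrt8$. It leads to $(-y,\rho Ez)$, which is a point of the same form, and

$$Pred=\tfrac12(1+\rho\delta/2)\|z\|^2,\qquad Ared=\tfrac12(1-\rho^2)\|z\|^2.$$

If $\mu\|z\|=3$, then $3\le\Delta<3.1$. So $d$ solves (1.2), the iteration is successful, and $\|d\|>\Delta/2$. Hence $\mu$ is multiplied by $c_6=1/\rho$, and the relation $\mu\|z\|=3$ is preserved. Starting from such a point with $\|z_1\|=1$ and $\mu_1=3$, we obtain a run with accumulation points $(1,0,0)$ and $(-1,0,0)$. □

**Theorem 5.2.** *In each of the following cases there is $f\in C^\infty(R^4)$ with the stated property. The runs use $B_k=\nabla^2f(x_k)$ and satisfy Assumption 4.1.*

*(i) If $c_6^4(1-c_2)\ge1$, some run converges only linearly.*

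*(ii) If $c_6^4(1-c_2)>1$, there are $x_1$ and $\mu_1$ from which the run converges only linearly, whichever solutions of (1.2) are chosen.*

*(iii) If $(c_5c_6)^2(1-c_2)>1$, the conclusion of (ii) holds for a fixed $\mu_1$ and a nonempty open set of points $x_1$.*

**Proof.** Let $\rho=c_6^{-2}$ and $\delta\in[0,1)$. For $x=(u,v)\in R^2\times R^2$ with $\|u\|,\|v\|\ge\frac12$, define

$$f(x)=\tfrac12h^TGh,\qquad h=\begin{pmatrix}\|u\|-1\\ \|v\|-1\end{pmatrix},\qquad G=\begin{pmatrix}1&-\delta\\-\delta&1\end{pmatrix},$$

and extend $f$ smoothly to $R^4$. All iterates and trial points below lie in the region where this formula holds.

Use the orthonormal basis formed by the two radial and the two tangential directions. In this basis,

$$g=(Gh,0,0),\qquad \nabla^2f=G\oplus\operatorname{diag}\Big(\frac{(Gh)_1}{1+h_1},\ \frac{(Gh)_2}{1+h_2}\Big). \tag{5.1}$$

The distance to the torus $\{h=0\}$ is $\|h\|\le\|g\|/(1-\delta)$, so (2.1) holds at every point of the torus. The formula for $f$ is symmetric in $u$ and $v$, so we may exchange their roles after each step.

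*Proof of (i).* Take $\delta=0$. Suppose that $h=(a,0)$ with $0<a\le\rho$, and that $\mu^2a=4\rho$. Then $\Delta^2=4\rho a$.

Let $d$ consist of the radial step $-a$ in $u$ and a tangential step of length $w$ in $v$, where $w^2=2\rho a+\rho^2a^2$. The Hessian is positive semidefinite, $(\nabla^2f)d=-g$, and $2\rho a<\|d\|^2\le4\rho a$. So $d$ solves (1.2), and $\|d\|>\Delta/2$.

The new point has $h=(0,\rho a)$, and $r=1-\rho^2\ge c_2$. Hence $\mu$ is multiplied by $c_6$ and $\mu^2a=4\rho$ is preserved. By induction $\|g_k\|=\rho^{k-1}a_1$ and $\Delta_k^2=4\rho^ka_1$, which proves (i).

*One step with $\delta>0$.* Call a state *admissible* if, up to exchanging $u$ and $v$,

$$h=(a,b),\qquad 0<a\le a_0,\qquad |b|\le a^{3/2}.$$

Here $a_0$ is sufficiently small, and is chosen after all the other constants. Put

$$\sigma=\tfrac12c_6^2(1+\delta^2)\mu^2a,\qquad t=\rho\sigma,$$

and assume that $\frac12\le\sigma\le2c_6^4$. The following estimates are uniform over such states.

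By (5.1), $\Delta^2=2ta(1+O(\sqrt a))$. The least eigenvalue of the Hessian is simple, its eigenvector is tangential in $v$, and it equals $-\lambda$, where

$$\lambda=\frac{\delta a-b}{1+b}=\delta a(1+O(\sqrt a)).$$

The radial vector $d_r=-(G+\lambda I)^{-1}Gh=-h+O(a^2)$ is shorter than $\Delta$. A multiplier larger than $\lambda$ would give a still shorter step, which violates (3.1). So (1.2) has exactly two solutions: $d_r$ plus a tangential step $\pm w$ in $v$, where $w^2=\Delta^2-\|d_r\|^2$.

Both solutions give the same trial value $h=(b',a')$, which depends continuously on $(a,b,\mu)$. It satisfies

$$b'=O(a^2),\qquad a'=\sqrt{(1+O(a^2))^2+w^2}-1=ta(1+O(\sqrt a)). \tag{5.2}$$

By (3.2), $Pred=\frac12a^2(1+2\delta t+O(\sqrt a))$. Hence

$$r=\frac{1-t^2}{1+2\delta t}+O(\sqrt a). \tag{5.3}$$

If the step is accepted, (5.3) implies $t^2\le1-c_0/2$. So there is a fixed $q<1$ such that

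$$\rho/4\le a'/a\le q, \tag{5.4}$$

and the new state is admissible. Since $\|d\|=\Delta$, the next value of $\sigma$ is

$$\sigma'=\begin{cases}\sigma^2(1+O(\sqrt a))&\text{if } r\ge c_2,\\ (c_5c_6)^2t^2(1+O(\sqrt a))&\text{if } c_0<r<c_2,\\ (c_5c_6)^2t=c_5^2\sigma&\text{if } r\le c_0.\end{cases} \tag{5.5}$$

Suppose that $\sigma_k\in[\frac12,2c_6^4]$ for all $k$. Then the number of consecutive rejections is bounded. By (5.4), $a_k$ lies between two geometrically decreasing sequences. As $\|g_k\|$ and $\Delta_k^2$ are comparable to $a_k$, the run converges only linearly. It remains to keep $\sigma_k$ in this range.

*Proof of (ii).* Now $1-\rho^2>c_2$. Choose $\delta,\eta\in(0,\frac12)$ so small that the fraction in (5.3) exceeds $c_2$ for all $\sigma\in J=[1-\eta,1+\eta]$. For small $a_0$, every admissible state with $\sigma\in J$ gives a successful step. By (5.5), $\sigma=1-\eta$ gives $\sigma'<1-\eta$, and $\sigma=1+\eta$ gives $\sigma'>1+\eta$.

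Fix an admissible $x_1$, and regard $\sigma_k$ as a function of $\mu_1$. Let $I_1$ be the interval that $\sigma_1$ maps onto $J$. Suppose that $I_1\supset\dots\supset I_k$ are compact intervals with $\sigma_j(I_j)=J$. Then the first $k$ iterations are successful on $I_k$. So $\sigma_{k+1}$ is continuous on $I_k$, and it takes values on both sides of $J$. It therefore maps a compact subinterval $I_{k+1}$ onto $J$. Any $\mu_1\in\bigcap_kI_k$ gives $\sigma_k\in J$ for all $k$.

*Proof of (iii).* By continuity we can choose small $\delta,\eta>0$ such that, for $t>0$,

$$\frac{1-t^2}{1+2\delta t}\le c_2+\eta\quad\Longrightarrow\quad(c_5c_6)^2\min\{t,t^2\}\ge1+2\eta. \tag{5.6}$$

We claim that the interval $[1+\eta,2c_6^4]$ is invariant under (5.5) when $a_0$ is small. If $r\ge c_2$, then $t<1$ and $\sigma<c_6^2$, so the first line of (5.5) gives both bounds. If $r<c_2$, then $\sigma'\le\sigma$, while (5.3), (5.5) and (5.6) give $\sigma'\ge1+\eta$.

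For a sufficiently large fixed $\mu_1$, the conditions $0<a<a_0$, $|b|<a^{3/2}$ and $1+\eta<\sigma<2c_6^4$ define a nonempty open set of starting points. This completes the proof. □

The parameters $c_2=\frac14$, $c_5=\frac16$, $c_6=8$ of Version 2 in [5] give $(c_5c_6)^2(1-c_2)=\frac43$. So case (iii) applies when they are used with exact Hessians and exact steps.

**Theorem 5.3.** *Let $\nu\in(0,1)$ and $c_6^{2/\nu}(1-c_2)\ge1$. For the convex quadratic $f(y,z)=\frac12\|z\|^2$ on $R\times R^2$, there is a run that satisfies Assumption 4.1 and $\|B_k-\nabla^2f\|=O(\|g_k\|^\nu)$, and converges only linearly. If the inequality is strict, all $B_k$ can be taken positive definite.*

**Proof.** Here (2.1) holds with $\kappa=1$. Let $\rho=c_6^{-1/\nu}$. Choose $\delta\in[0,1)$ with $(1-\rho^2)/(1+\rho\delta)\ge c_2$, taking $\delta>0$ in the strict case. Let $Q$ be a plane rotation with $z^TQz=-\delta\|z\|^2$ for all $z$.

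Start with $z_1\ne0$ and $\mu_1=4$. At iteration $k$ put $w_k=\frac34\Delta_k$, $b_k=-\rho Qz_k/w_k$, and

$$B_k=\begin{pmatrix}(\rho^2+\rho\delta)\|z_k\|^2/w_k^2&b_k^T\\ b_k&I\end{pmatrix},\qquad d_k=\begin{pmatrix}w_k\\ \rho Qz_k-z_k\end{pmatrix}.$$

The Schur complement of $I$ is $\rho\delta\|z_k\|^2/w_k^2\ge0$, and $B_kd_k=-g_k$. If $\mu_k\ge4$, then

$$\tfrac9{16}\Delta_k^2\le\|d_k\|^2\le\tfrac9{16}\Delta_k^2+4\|z_k\|^2<\Delta_k^2.$$

So $d_k$ solves (1.2), and $r_k=(1-\rho^2)/(1+\rho\delta)\ge c_2$.

By induction, $\mu_k=4c_6^{k-1}$ and $\|g_k\|=\rho^{k-1}\|z_1\|$. Thus

$$\|B_k-\nabla^2f\|=O(1/\mu_k)=O(\|g_k\|^\nu).$$

Since $c_6\rho<1$, the radii decrease geometrically, and the run converges only linearly. □

For any parameters, the hypothesis of Theorem 5.3 holds when $\nu$ is small. Hence positive definiteness in [5, Theorem 4.1] cannot be replaced by the local error bound while only (1.5) is assumed.

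Theorem 5.1 shows that (4.4) is necessary. Condition (1.8) is necessary by Theorem 5.2 when $\nu\ge\frac12$, and by Theorem 5.3 when $\nu<\frac12$. Table 1 collects the results for exact Hessians.

**Table 1.** Algorithm 3.1 under Assumption 4.1, with $B_k=\nabla^2f(x_k)$ and $\nabla^2f$ locally Lipschitz

| Parameters | $\Delta_k\to0$ and $\{x_k\}$ converges | Superlinear convergence |
|---|---|---|
| $c_2>1-c_6^{-4}$ | always | always, with Q-order at least 2 |
| $1-c_6^{-2}<c_2\le1-c_6^{-4}$ | always | can fail |
| $c_2\le1-c_6^{-2}$ | can fail | can fail |
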